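# The Information Hidden in Large Pseudo-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a full pseudo-independent (PI) model, $n$ variables are dependent although any $n-1$ of them are independent. Single link search returns the empty network for such a model. We ask how much information can be lost in this way when the marginals are given and $n$ is large. Let $p$ be the largest probability in the common marginal. If $p>1/2$, the loss vanishes exponentially, and we find the exact rate. If $p\le 1/2$, the limiting loss is at least $1-\ln 2$ and equals $\ln(1/p)$ up to an absolute additive constant. For ternary variables we determine the limit exactly. When $p<1/2$, it is $1-\ln 2$ unless the triangle whose sides are the three probabilities has all its angles rational multiples of $\pi$. Thus it is $\ln 3$ for the marginal $(1/3,1/3,1/3)$ but $1-\ln 2$ for $(0.34,0.33,0.33)$. The proof shows that the likelihood ratio of every large ternary PI model is distributed like that of a randomly chosen noisy parity model on a group of rotations.

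## 1 INTRODUCTION

Many algorithms for learning belief networks change one link at a time. Xiang, Wong and Cercone [Xiang 96] showed that several of them fail on PI models, which they described as a generalization of parity functions. Their construction for an arbitrary number of variables uses uniform binary marginals, and their example of a full PI model with other marginals has three variables. This leaves open how costly the failure can be in a large domain whose marginals are not uniform.

Later work developed multi-link search [Xiang 97, Hu 97], counted the parameters of PI models [Xiang 03], and relaxed faithfulness to accommodate parity relations [Lee 26]. The binary distributions in which any $n-1$ variables are independent are characterized in [Natarajan 23]. Optimizing a linear cost under such constraints is an instance of multistochastic transport [Gladkov 20]. Divergence from independence has been maximized with no constraints [Ay 06, Alexandr 23], and with only the single-variable marginals fixed, where it is the minimum entropy coupling problem [Cicalese 19]. We know of no work on its maximum over large PI models with given marginals. The elementary upper bound is the Shannon entropy of one variable, and modular addition attains it when the marginals are uniform.

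In this paper, we show that the limit of this maximum is governed by the min-entropy, with a jump from $0$ to at least $1-\ln 2$ at one bit. Our main result is its exact value for every ternary marginal. The value is discontinuous on a dense subset of the marginals with $p<1/2$. No symmetry or other structure is assumed of the models.

Section 2 fixes the notation. Section 3 treats arbitrary marginals, and Section 4 solves the ternary case. Section 5 discusses consequences and open questions.

## 2 TERMINOLOGY

Let $X_1,\dots,X_n$ ($n\ge2$) be variables with finitely many values, at least two each, and strictly positive marginals $\mu_1,\dots,\mu_n$. Let $p_i$ be the largest probability in $\mu_i$, and let $P_0=\prod_i\mu_i$.

A joint distribution $P$ with these marginals is a *full PI model* if any $n-1$ variables are mutually independent. We admit $P_0$ as a degenerate case. The definition in [Xiang 96] also requires that no pair be independent given the other variables. This holds automatically when $P\ne P_0$, since one such independence would force $P=P_0$.

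Write $P=P_0\,(1+f)$. Then $P$ is a full PI model if and only if

$$f\ge-1\quad\text{and}\quad\sum_a\mu_i(a)\,f(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_n)=0\ \text{ for all } i \text{ and } x.\tag{1}$$

We call such an $f$ a *deviation*. It follows from (1) that

$$1+f(x)\le 1/\mu_i(x_i)\quad\text{for every } i.\tag{2}$$

The *loss* of $P$ is its Kullback-Leibler divergence from $P_0$:

$$L(P)=E_{P_0}\,\varphi(f),\qquad \varphi(u)=(1+u)\ln(1+u).$$

Any belief network whose nodes have at most $n-2$ parents, with tables taken from $P$, represents $P_0$. Hence $L(P)$ is the error of every such network, including the empty one. It is also the mutual information between any one variable and all the others.

Let $L(\mu_1,\dots,\mu_n)$ be the largest loss of a full PI model with the given marginals. When all marginals equal $\mu$, we write $L_n(\mu)$, and $p$ denotes the largest probability in $\mu$. The mean of a periodic function $g$ is denoted by $\langle g\rangle$.

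## 3 PI MODELS WITH ARBITRARY MARGINALS

We begin with an upper bound, and with an integral that is used in our lower bounds.

**Lemma 1** *Removing a variable does not decrease $L(\mu_1,\dots,\mu_n)$. In particular, $L_\infty(\mu)=\lim_n L_n(\mu)$ exists. It satisfies $L_\infty(\mu)\le\ln(1/p)$.*

Proof:

Fixing one argument of a deviation gives a deviation on the remaining variables. The original loss is a weighted average of the losses so obtained, which proves the first claim.

By (2), $L(P)=E_P\ln(1+f)\le E_P\min_{i<n}\ln(1/\mu(X_i))$. The first $n-1$ variables are independent under $P$. So the minimum, which is bounded, equals $\ln(1/p)$ with probability at least $1-(1-p)^{n-1}$. □

**Lemma 2** *The Fejér kernel $G_d(t)=\sum_{|k|<d}(1-|k|/d)e^{ikt}\ge0$ satisfies*

$$\langle G_d\ln G_d\rangle=2\sum_{j=1}^d\frac1j-2-\ln d\ \ge\ \ln d-0.85 .$$

*The case $d=2$ gives $\langle\varphi(\cos t)\rangle=1-\ln2$.*

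Proof:

We have $G_d(t)=|1-e^{idt}|^2/(d\,|1-e^{it}|^2)$ and, in $L^2$, $\ln|1-e^{it}|=-\sum_{j\ge1}(\cos jt)/j$. Since $\langle G_d\cos jt\rangle=\max(0,1-j/d)$, the mean is $-\ln d+2\sum_{j\le d}(1-j/d)/j$. The inequality follows from $\sum_{j\le d}1/j\ge\ln d+0.577$. □

### 3.1 THE THRESHOLD AT ONE HALF

A variable with a value of probability above $1/2$ weakens every full PI model that contains it. The next theorem measures this effect.

**Theorem 3** *Let $\rho=\prod_i\min\{1,(1-p_i)/p_i\}$, and let $\epsilon$ be the smallest probability in $\mu_1$. Then*

$$\rho/4\ \le\ L(\mu_1,\dots,\mu_n)\ \le\ \rho/\epsilon^2 .$$

*If every $p_i\le1/2$, then $L(\mu_1,\dots,\mu_n)\ge1-\ln2$.*

Proof:

For the lower bounds, we choose functions $u_i(X_i)$ with mean zero and $|u_i|\le1$.

If $p_i>1/2$, let $u_i=-(1-p_i)/p_i$ at the most probable value and $u_i=1$ elsewhere. Then $E|u_i|^2=(1-p_i)/p_i$.

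If $p_i\le1/2$, list the values and find the one at which the cumulative probability first exceeds $1/2$. This value, those before it and those after it form three groups of probability at most $1/2$ each. The three probabilities are the sides of a possibly degenerate triangle. The directions of its sides define a complex $u_i$ with $|u_i|=1$ and mean zero.

For $|z|=1$, the function $f_z=\mathrm{Re}(z\prod_iu_i)$ is a deviation. Since $\varphi(u)+\varphi(-u)\ge u^2$, its loss averaged over the four fourth roots of unity $z$ is at least $\frac14E_{P_0}\prod_i|u_i|^2=\rho/4$. If every $p_i\le 1/2$, its loss averaged over the unit circle is $1-\ln2$ by Lemma 2.

For the upper bound, $\varphi(u)\le u+u^2$ gives $L(P)\le E_{P_0}f^2$. Suppose $p_i>1/2$, and let $B_i$ be the event that $X_i$ differs from its most probable value. If $g(X_i)$ has mean zero, the Cauchy-Schwarz inequality gives

$$Eg^2=E[g^21_{B_i}]+\frac{(E[g1_{B_i}])^2}{p_i}\le\frac{E[g^21_{B_i}]}{p_i}.$$

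Applying this to each such variable in turn yields $E_{P_0}f^2\le\rho\max f^2$. By (1) and (2), $\max f^2\le1/\epsilon^2$. □

Thus $L_n(\mu)$ has exact order $((1-p)/p)^n$ when $p>1/2$. When $p=1/2$, we may take $u_i=\pm1$ and $z=1$. This gives loss $\ln2$, so $L_\infty(\mu)=\ln2$ by Lemma 1.

### 3.2 THE MIN-ENTROPY LAW

To hide more information, we place the values of a variable on a circle so that many Fourier coefficients vanish. Apart from its explicit constant, the following lemma is an instance of the cubature theorem with prescribed weights in [Ehler 18]. We include a short proof by the method of [Bondarenko 13].

**Lemma 4** *If $K\ge1$ and $p\le1/(12K)$, there are angles $\theta_a$ such that $\sum_a\mu(a)e^{ik\theta_a}=0$ for $k=1,\dots,K$.*

Proof:

Cut the circle into arcs of lengths $2\pi\mu(a)$ with midpoints $m_a$, and put $r=\pi p$. If $|y_a-m_a|\le t$ for all $a$, then every Lipschitz function $g$ on the circle satisfies

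$$\Big|\sum_a\mu(a)g(y_a)-\langle g\rangle\Big|\le(r+t)\langle|g'|\rangle.\tag{3}$$

To see this, move every point of the $a$th arc to $y_a$. The difference in (3) equals $\langle g'w\rangle$, where $w(s)$ is the measure of the points that cross $s$ forwards minus the measure of those that cross it backwards. Each of these two measures lies in $[0,r+t]$.

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $K$ and mean zero, with norm $\|T\|=\langle|T'|\rangle$. Fix $\delta>0$ and put $\tau=1/K-r$. For $T\in\mathcal T$, let $y_a(t)$ solve

$$y'=T'(y)/\max(|T'(y)|,\delta),\qquad y(0)=m_a .$$

The solution depends continuously on $T$, moves at speed at most 1, and satisfies $\frac{d}{dt}T(y_a)\ge|T'(y_a)|-\delta$.

Suppose $\|T\|=1$. Bernstein's inequality in $L^1$ [Zygmund 59] gives $\langle|T''|\rangle\le K\langle|T'|\rangle=K$. Applying (3) to $T$ and to $|T'|$, we obtain

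$$\sum_a\mu(a)T(y_a(\tau))\ge-r+\int_0^\tau\big(1-K(r+t)-\delta\big)\,dt=\frac{(1-Kr)^2-2Kr}{2K}-\delta\tau .$$

Since $Kr\le\pi/12<2-\sqrt3$, this is positive for small $\delta$.

Define the continuous map $\Psi:\mathcal T\to\mathcal T$ by requiring $\langle\Psi(T)S\rangle=\sum_a\mu(a)S(y_a(\tau))$ for all $S\in\mathcal T$. If $\Psi$ had no zero in the unit ball, Brouwer's theorem would give a fixed point $T$ of $-\Psi/\|\Psi\|$. It would satisfy $\|T\|=1$ and $\langle\Psi(T)T\rangle<0$, which we have excluded. At a zero of $\Psi$, the angles $\theta_a=y_a(\tau)$ are as required. □

**Theorem 5** *If $p\le1/2$, then*

$$\max\{1-\ln2,\ \ln(1/p)-3.34\}\ \le\ L_\infty(\mu)\ \le\ \ln(1/p).$$

Proof:

Only the bound $\ln(1/p)-3.34$ remains, and we may assume $p\le1/12$. Take the angles of Lemma 4 with $K=\lfloor1/(12p)\rfloor$. For every $s$, the function $G_{K+1}(s+\theta_{x_1}+\dots+\theta_{x_n})-1$ is a deviation. By Lemma 2, its loss averaged over $s$ is at least $\ln(K+1)-0.85\ge\ln(1/p)-\ln12-0.85$. □

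## 4 PI MODELS OVER TERNARY VARIABLES

Let $\mu$ now be a distribution on $\{1,2,3\}$. The cases $p\ge1/2$ were settled in Section 3.1, so we assume $p<1/2$. The three probabilities are then the sides of a nondegenerate triangle. Going around it, we obtain directions $\theta_1=0,\theta_2,\theta_3$, distinct modulo $\pi$, such that

$$\sum_a\mu(a)e^{i\theta_a}=0.\tag{4}$$

Let $\Gamma$ be the closed subgroup of the unit circle generated by the $e^{i\theta_a}$. We call $\mu$ *resonant* if all angles of the triangle are rational multiples of $\pi$. In that case $\Gamma$ is cyclic, and its order is the least $N$ such that all exterior angles are multiples of $2\pi/N$. We call $N\ge3$ the *order* of $\mu$. If $\mu$ is not resonant, $\Gamma$ is the whole circle. Define

$$Z=\{z\in\mathbb C:\ \mathrm{Re}(\gamma z)\ge-1\text{ for all }\gamma\in\Gamma\}.$$

This is a regular $N$-gon of inradius 1 in the resonant case, and the unit disk otherwise. By (4), each $z\in Z$ gives a deviation

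$$f_z(x)=\mathrm{Re}\big(z\,e^{i(\theta_{x_1}+\dots+\theta_{x_n})}\big),\tag{5}$$

which can be viewed as a noisy parity check in $\Gamma$. These models have two real parameters, whereas the set of all deviations has dimension $2^n$. Nevertheless, they account for every limiting distribution of values.

**Theorem 6** *Let $\mu$ be a ternary marginal with $p<1/2$.*

**(a)** *Let $f_n$ be any deviation on $n$ variables, and let $X$ have distribution $P_0$. Every subsequential limit in law of $f_n(X)$ is the law of $\mathrm{Re}\,z$ for a random point $z\in Z$ whose law is invariant under $\Gamma$.*

**(b)** *If $\mu$ is not resonant, then $L_\infty(\mu)=1-\ln2$. If $\mu$ is resonant of order $N$, then $L_\infty(\mu)$ equals*

$$c_N=\frac1N\sum_{j=0}^{N-1}\varphi\!\left(-\frac{\cos((2j+1)\pi/N)}{\cos(\pi/N)}\right).$$

In particular, the constant $1-\ln2$ in Theorems 3 and 5 is best possible. Table 1 gives some values.

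Table 1: The limiting loss for some ternary marginals.

| Angles in degrees | Marginal (rounded) | Order | $L_\infty$ |
|---|---|---|---|
| 60, 60, 60 | (0.333, 0.333, 0.333) | 3 | 1.099 |
| 108, 36, 36 | (0.447, 0.276, 0.276) | 5 | 0.539 |
| 90, 45, 45 | (0.414, 0.293, 0.293) | 8 | 0.391 |
| 90, 60, 30 | (0.423, 0.366, 0.211) | 12 | 0.343 |
| not all rational | e.g. (0.34, 0.33, 0.33) | none | 0.307 |

The idea of the proof is as follows. As a function of one variable, a deviation is a sinusoid sampled at $\theta_1,\theta_2,\theta_3$. In a large model, a typical variable hardly affects the law of the deviation, so the three samples have nearly the same law. We strengthen this, one degree of moments at a time, to invariance of the whole sinusoid under the shifts $\theta_a$.

### 4.1 A LIMIT OF PI MODELS

Let $\mathcal V_k$ be the $2^k$-dimensional space of real functions on $\mathbb R^k$ spanned by the products $h_1(t_1)\cdots h_k(t_k)$ with each $h_j\in\{\cos,\sin\}$. In particular, $\mathcal V_0=\mathbb R$.

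By (4), the functions $a\mapsto\cos\theta_a$ and $a\mapsto\sin\theta_a$ form a basis of the functions with mean zero under $\mu$. Taking tensor products, every deviation on $k$ variables is the restriction of a unique member of $\mathcal V_k$ to the grid $\{\theta_1,\theta_2,\theta_3\}^k$. We identify the two. Let $\mathcal C_k\subset\mathcal V_k$ be the compact set of functions whose values on the grid lie in $[-1,1/\min_a\mu(a)]$.

A *stationary array* is a sequence of random functions $F_k\in\mathcal C_k$ ($k\ge0$) with two properties.

**A1** The law of $F_k$ is unchanged when its arguments are permuted.

**A2** For each $a$, $F_{k+1}(\cdot,\theta_a)$ has the same law as $F_k$.

**Lemma 7** *Every subsequential limit in Theorem 6(a) is the law of $F_0$ for some stationary array.*

Proof:

For $n>k$, choose a uniformly random $k$-tuple $I$ of distinct indices, independently of $X$. Obtain $F_{k,n}\in\mathcal C_k$ from $f_n$ by leaving the arguments in $I$ free, in that order, and fixing each other argument $j$ at $\theta_{X_j}$. Then $F_{0,n}=f_n(X)$. By compactness, we may pass to a further subsequence along which $F_{k,n}$ converges in law to some $F_k$ for every $k$. Property A1 is inherited.

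For A2, let $h$ be continuous on $\mathcal C_k$ with $|h|\le1$. For fixed $I$, the variable $Y=h(F_{k,n})$ is a function of $X$. The expectation of $h(F_{k+1,n}(\cdot,\theta_a))$ is the average of $E[Y\mid X_j=a]$ over $I$ and $j\notin I$. Since the $X_j$ are independent, the Cauchy-Schwarz inequality gives

$$\Big|\frac1{n-k}\sum_{j\notin I}E[Y\mid X_j=a]-EY\Big|=\Big|E\Big[Y\sum_{j\notin I}\frac{1_{X_j=a}-\mu(a)}{(n-k)\mu(a)}\Big]\Big|\le\frac1{\sqrt{(n-k)\mu(a)}}.$$

Letting $n\to\infty$ proves A2. □

Passing to a limit in which fixing a coordinate leaves the law unchanged is a device familiar from [Furstenberg 91]. We now show that, together with (4), it forces a rotational symmetry.

### 4.2 EXCHANGING TWO ARCS

The next lemma depends on having three points. Its proof combines a rearrangement with the equality case of the classical higher order Wirtinger inequality.

**Lemma 8** *Let $g(t)=\sum_{|k|\le r}g_ke^{2ikt}$, and let $t_1,t_2,t_3$ be distinct modulo $\pi$. Suppose $g^{(j)}(t_1)=g^{(j)}(t_2)=g^{(j)}(t_3)$ for $0\le j<r$. Then $g(t+t_a-t_b)=g(t)$ for all $t$, $a$ and $b$.*

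Proof:

We may assume $r\ge1$ and $g_0=0$. After translating and relabeling, the three points are $0$, $l_1$ and $l_1+l_2$ modulo $\pi$, where $l_1+l_2+l_3=\pi$ and each $l_a>0$. Exchange the second and third arcs, that is, define a function of period $\pi$ by

$$S(t)=\begin{cases}g(t),&0\le t<l_1,\\ g(t+l_2),&l_1\le t<l_1+l_3,\\ g(t-l_3),&l_1+l_3\le t<\pi.\end{cases}$$

By the hypothesis, the pieces fit together with $r-1$ continuous derivatives. Moreover, $\langle S\rangle=0$ and $\langle|S^{(j)}|^2\rangle=\langle|g^{(j)}|^2\rangle$ for $0\le j\le r$.

Let $S_k$ be the coefficient of $e^{2ikt}$ in $S$. As $S^{(r-1)}$ is absolutely continuous, Parseval's identity gives $\sum_kk^{2j}|S_k|^2=\sum_kk^{2j}|g_k|^2$ for $0\le j\le r$. Taking a linear combination, with $w(k)=\prod_{j=1}^r(k^2-j^2)$, we obtain

$$\sum_kw(k)|S_k|^2=\sum_kw(k)|g_k|^2=0.$$

Now $S_0=0$, $w(k)=0$ for $1\le|k|\le r$, and $w(k)>0$ for $|k|>r$. Hence $S$ is a trigonometric polynomial. It agrees on an interval with each of $g(t)$, $g(t+l_2)$ and $g(t-l_3)$, so these three functions are identical. Thus $l_2$, $l_3$ and $l_1=\pi-l_2-l_3$ are periods of $g$. □

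### 4.3 ROTATION INVARIANCE

Given a stationary array and $k\ge0$, define random elements of $\mathcal V_k$ by

$$V(t)=F_{k+1}(\cdot,t),\qquad W(t)=F_{k+1}(\cdot,t+\pi/2).$$

They are bounded and satisfy $V'=W$ and $W'=-V$.

**Proposition 9** *For every $k$, the law of the pair $(V(\theta_a),W(\theta_a))$ does not depend on $a$.*

Proof:

Call a polynomial $R(v,w)$ on $\mathcal V_k\times\mathcal V_k$ *balanced* if $E\,R(V(\theta_a),W(\theta_a))$ does not depend on $a$. Bounded random vectors are determined in law by their moments, so it suffices to show that every polynomial is balanced. Consider the following statements, each made for all $k$ at once.

$\mathbf B_m$: Every polynomial of degree at most $m$ in $w$, and of any degree in $v$, is balanced.

$\mathbf H_m$: Every homogeneous polynomial of total degree $2m$ is balanced.

Statement $\mathbf B_0$ follows from A2. Let $m\ge1$ and assume $\mathbf B_{m-1}$. We derive first $\mathbf H_m$ and then $\mathbf B_m$.

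*Derivation of $\mathbf H_m$.* Choose linear coordinates on $\mathcal V_k$, and put

$$U_+=\sum_l v_l\frac{\partial}{\partial w_l},\qquad U_-=\sum_lw_l\frac{\partial}{\partial v_l},\qquad D=U_--U_+ .$$

Then $\frac{d}{dt}R(V(t),W(t))=(DR)(V(t),W(t))$. The commutator $[U_+,U_-]$ multiplies a monomial by its degree in $v$ minus its degree in $w$. These operators make the complex homogeneous polynomials of degree $2m$ into a representation of $\mathfrak{sl}_2$ with even weights.

Every finite-dimensional representation of $\mathfrak{sl}_2$ is a direct sum of irreducible ones, and the irreducible representation of highest weight $2r$ is isomorphic to the space of binary forms of degree $2r$ [Fulton 91, Lecture 11]. It suffices to treat one such summand, where $0\le r\le m$. It has a basis $R_j=U_-^jR_0$ ($0\le j\le2r$) with the following properties:

- $R_j$ has degree $m-r+j$ in $w$.
- $U_+R_0=0$, and $U_+R_j$ is a multiple of $R_{j-1}$ for $j\ge1$.

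Consequently, for $j\le 2r$, $D^jR_0$ is $R_j$ plus a combination of $R_0,\dots,R_{j-1}$. These polynomials therefore also form a basis.

On binary forms of degree $2r$, the operator $D$ has the eigenbasis $(v+iw)^{r-s}(v-iw)^{r+s}$ with eigenvalues $2is$, $|s|\le r$. Hence

$$g(t)=E\,R_0(V(t),W(t))$$

is a combination of the functions $e^{2ist}$ with $|s|\le r$. Its derivatives are $g^{(j)}(t)=E\,(D^jR_0)(V(t),W(t))$.

For $j<r$, the polynomial $D^jR_0$ has degree at most $m-1$ in $w$, so it is balanced by $\mathbf B_{m-1}$. Lemma 8 therefore applies to $g$ at $\theta_1,\theta_2,\theta_3$. It shows that *all* derivatives of $g$ agree at these points. Thus every $D^jR_0$ is balanced, which proves $\mathbf H_m$.

*Derivation of $\mathbf B_m$.* It suffices to treat $R(v,w)=C(v)Q(w)$, where $C$ and $Q$ are real polynomials and $Q$ is homogeneous of degree $m$. Define

$$\kappa_{ab}=E\Big[Q\big(F_{k+2}(\cdot,\theta_a+\tfrac\pi2,\theta_b)\big)\;Q\big(F_{k+2}(\cdot,\theta_a,\theta_b+\tfrac\pi2)\big)\Big].$$

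For fixed $a$, the expression in brackets is a homogeneous polynomial of degree $2m$ evaluated at the pair

$$\big(F_{k+2}(\cdot,\cdot,\theta_b),\ F_{k+2}(\cdot,\cdot,\theta_b+\tfrac\pi2)\big)\in\mathcal V_{k+1}\times\mathcal V_{k+1}.$$

By $\mathbf H_m$, applied with $k+1$ in place of $k$, the number $\kappa_{ab}$ does not depend on $b$. By A1, $\kappa_{ab}=\kappa_{ba}$. So all $\kappa_{ab}$ have a common value $\kappa$.

Fix $a$, $b$ and an integer $J\ge1$. In $F_{k+2J}$, set arguments $k+1,\dots,k+J$ to $\theta_a$ and the last $J$ arguments to $\theta_b$. Call the resulting function $\tilde V$. Define $\tilde W_j$ in the same way, but with $\pi/2$ added to argument $k+j$. Repeated use of A1 and A2 gives two facts:

- $(\tilde V,\tilde W_j)$ has the law of $(V(\theta_a),W(\theta_a))$ for $j\le J$, and the law of $(V(\theta_b),W(\theta_b))$ for $j>J$.
- $E[Q(\tilde W_j)Q(\tilde W_l)]=\kappa$ whenever $j\ne l$.

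Let $\sigma_j=1$ for $j\le J$ and $\sigma_j=-1$ for $j>J$, and put $\Delta=J^{-1}\sum_j\sigma_jQ(\tilde W_j)$. Since $\sum_{j\ne l}\sigma_j\sigma_l=-2J$,

$$E\Delta^2=J^{-2}\Big(\sum_{j=1}^{2J}E\,Q(\tilde W_j)^2-2J\kappa\Big)=O(1/J).$$

As $C$ is bounded on $\mathcal C_k$, it follows that

$$E\,R(V(\theta_a),W(\theta_a))-E\,R(V(\theta_b),W(\theta_b))=E[C(\tilde V)\Delta]=O(J^{-1/2}).$$

The left side does not depend on $J$, so it is zero. This proves $\mathbf B_m$ and completes the induction. □

### 4.4 THE LIMITING LOSS

Proof of Theorem 6:

(a) Take the stationary array of Lemma 7 and write $F_1(t)=\mathrm{Re}(ze^{it})$, where $z$ is a random complex number. For $k=0$ we have $V(t)-iW(t)=ze^{it}$. By Proposition 9, $ze^{i\theta_a}$ has the law of $z$ for each $a$. The rotations that preserve a law form a closed group, so the law of $z$ is invariant under $\Gamma$.

By A2, $\mathrm{Re}\,z=F_1(\theta_1)$ has the law of $F_0$, and so is at least $-1$. The support of $z$ is invariant under $\Gamma$, and therefore lies in $Z$.

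(b) For $z\in Z$, let $\Phi(z)$ be the mean of $\varphi(\mathrm{Re}(\gamma z))$ over a uniformly distributed $\gamma\in\Gamma$. Apply (a) to a convergent subsequence of optimal deviations. They are uniformly bounded by (2), so

$$L_\infty(\mu)=E\,\varphi(\mathrm{Re}\,z)=E\,\Phi(z)\le\max_Z\Phi .$$

Conversely, for any $z\in Z$ and any $n$, the deviations $f_{\gamma z}$ in (5) have average loss $\Phi(z)$. Hence $L_\infty(\mu)=\max_Z\Phi$.

The function $\Phi$ is convex and invariant under $\Gamma$, and the extreme points of $Z$ form a single orbit. So the maximum is attained at any extreme point. For the disk, $\Phi(1)=1-\ln2$ by Lemma 2. For the $N$-gon, the vertex $-e^{i\pi/N}/\cos(\pi/N)$ gives $c_N$. □

**Corollary 10** *On the ternary marginals with $p<1/2$, the function $L_\infty$ is discontinuous exactly at the resonant marginals, which form a countable dense set. If such a marginal has rational probabilities and is not uniform, then $L_\infty=1-\ln2$.*

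Proof:

Let $\mu$ have order $N$. The mean of $\Phi$ over the unit circle is $1-\ln2$. All but $N$ points of this circle are interior to $Z$. At these points $\Phi<c_N$, because $\Phi$ is convex and $\Phi(0)=0<c_N$. Hence $c_N>1-\ln2$. Also $c_N\to1-\ln2$, by convergence of Riemann sums.

There are finitely many marginals of each order, and both the resonant and the nonresonant marginals are dense. The first claim follows.

If the sides of a triangle are rational, so are the cosines of its angles. A rational multiple of $\pi$ in $(0,\pi)$ with a rational cosine is $\pi/3$, $\pi/2$ or $2\pi/3$ [Niven 56]. So a resonant marginal with rational probabilities has an equilateral triangle. □

The value $1-\ln2$ also arises when the marginals differ.

**Corollary 11** *Let $\mu_1,\mu_2,\dots$ be marginals with all $p_i\le1/2$. Suppose a subsequence consists of ternary marginals that converge to a nonresonant $\mu$ with $p<1/2$. Then $L(\mu_1,\dots,\mu_n)\to1-\ln2$.*

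Proof:

By Lemma 1 and Theorem 3, the limit exists and is at least $1-\ln2$. Fix $k\ge2$. By Lemma 1, the limit is at most the largest loss for any $k$ terms of the subsequence. As these terms move out along the subsequence, their optimal deviations stay bounded by (2), and every limit point satisfies (1) for $\mu$. So the limit is at most $L_k(\mu)$. Now let $k\to\infty$ and apply Theorem 6. □

## 5 REMARKS

The marginals of a domain can be estimated without any search, and our results show how far they limit the harm done by a full PI model. When many variables have a value of probability well above $1/2$, the empty network is almost exact. Looking further ahead then helps only with very large databases: by Pinsker's inequality and Theorem 3, at least of the order of $\epsilon^2/\rho$ cases are needed to distinguish $P$ from $P_0$. When no value has probability above $1/2$, the worst-case loss is at least $1-\ln2$ for any number of variables.

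The proof of Theorem 6(b) applies to any continuous convex function in place of $\varphi$. For example, the largest total variation distance between $P$ and $P_0$ tends to $1/\pi$ for a nonresonant ternary marginal, and to $2/3$ for the uniform one.

Theorem 6(a) is a converse, for large ternary models, to the observation in [Xiang 96] that PI models generalize parity functions. It describes the distribution of the likelihood ratio $P/P_0$. It does not say that $P$ itself is close to one of the models (5).

Two questions remain open. Our proof gives no rate of convergence, so it does not tell how many variables are needed before the loss for a nearly uniform marginal falls from about $\ln3$ to about $1-\ln2$. For variables with four or more values and $p<1/2$, the triangle becomes a polygon that can flex, and in general we know $L_\infty$ only within the additive constant of Theorem 5.
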